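\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\xs}{\mathbf{x}^\star}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Online Learning with Inexact Proximal Updates:\\ The Minimax Dynamic Regret}
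\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of time-varying composite losses, each the sum of a smooth strongly convex function and a non-differentiable regularizer, from one inexact gradient per round. Dixit, Bedi, Tripathi, and Rajawat bounded the dynamic regret over $K$ rounds by $\cO(1+W_K+E_K)$, where $W_K$ is the path length of the minimizers and $E_K$ is the sum of the error norms. We improve the dependence on the errors to the optimal one. A proximal method with a slowly moving anchor attains regret $\cO(W+\sqrt{WE_K}+Q_K)$, where $W=1+W_K$ and $Q_K$ is the sum of the squared error norms. For bounded zero-mean errors of variance $\varsigma^2$ it attains $\cO(W+W^{2/3}(K\varsigma)^{1/3})$, and the two bounds add when both kinds of error are present. The bounds contain no logarithms and do not depend on the dimension. A lower bound matches every term in high dimension. On bounded domains, a second algorithm attains the same rates within a factor $\log K$ without knowing the path length or the size of the adversarial errors.
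\end{abstract}

\section{Introduction}
In subspace tracking, sparse recovery from streams, and robot coordination, the objective changes while it is being minimized. It typically consists of a smooth data-fitting term and a non-differentiable regularizer. Often there is time for only one gradient evaluation per round, and that gradient is distorted by sampling, quantization, or model error. Performance is measured by the dynamic regret, which is the cumulative loss in excess of the per-round minima.

Dixit et al.\ \cite{dixit} analyzed the inexact proximal online gradient descent (IP-OGD) algorithm in this setting. Their main theorem bounds its regret by $\cO(1+W_K+E_K)$. The proof bounds the total distance between the iterates and the minimizers, and multiplies it by a subgradient bound. Since the regularizer may have a kink at the minimizer, the second step is tight in any single round. This suggests that an error of size $\tau$ must cost order $\tau$ in every round.

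We show that it need not. A kink that causes a large loss also moves a proximal iterate toward the minimizer, and a learner with a small step size retains this progress for a long time. A small constant step size, however, reacts too slowly when the minimizer jumps. We therefore let the step size grow with the distance between the iterate and a slowly moving anchor. The resulting algorithm is minimax optimal for adversarial errors, for zero-mean errors, and for mixtures of the two.

\subsection{Related work and contributions}
Path-length bounds originate with Zinkevich \cite{zinkevich}. For smooth strongly convex losses and exact gradients, Mokhtari et al.\ \cite{mokhtari} proved the rate $\cO(1+W_K)$, which \cite{dixit} extended to composite losses and inexact gradients. Later work added inexact proximal steps \cite{ajalloeian} and mirror maps \cite{choi}, with regret theorems that remain at least linear in $E_K$. Refined tracking-error bounds appear in \cite{cutler,syed}. When the whole loss is smooth and its gradient vanishes at the minimizer, the regret is quadratic in the tracking error \cite{syed}, but this conversion fails for non-differentiable regularizers. For unbiased noisy gradients, minimax rates are known in terms of function variation \cite{besbes} and, for convex losses, in terms of path length \cite{yang}.

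A second line of work treats strongly convex Lipschitz losses and arbitrary comparators. Baby and Wang \cite{baby21,baby22} obtained the rate $\tilde\cO(1+K^{1/3}W_K^{2/3})$, and Wang et al.\ \cite{wang} recently made it dimension-free; see also \cite{wzz}. Curvature can absorb gradient errors at the price of their squares, as in \cite{hoeven}. Applying \cite{wang} to the surrogate loss \eqref{surr} below therefore gives $\tilde\cO(1+K^{1/3}W_K^{2/3}+Q_K)$ in our problem, for bounded domains and errors. To our knowledge, this bound and that of \cite{dixit} are the best previously available.

Our contributions are as follows.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm1} gives a regret bound that contains the bound of \cite{dixit} and, for $W_K\ge1$, the bound derived from \cite{wang}. It can be polynomially smaller than both; see Table~\ref{tab}.
\item[(b)] Theorem~\ref{thm2} gives a matching lower bound for all learners in high dimension. Proposition~\ref{prop1} shows that IP-OGD misses the optimal rate for every constant step size.
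\item[(c)] Theorem~\ref{thm3} removes the need to know the path length and the adversarial error budget on bounded domains. It loses a factor $\log K$ and still uses one gradient per round.
\end{enumerate}

Several ingredients have precedents. Our update is a composite mirror descent step \cite{duchi}. Radial regularizers whose curvature decays away from a center are used in parameter-free learning \cite{jacobsen}. The motion of the anchor resembles the rule of moving toward the minimizer in convex function chasing \cite{argue}. Errors are handled through a quadratic inequality, as in \cite{schmidt}. The selection rule in Sec.~\ref{sec4} is a form of regret balancing \cite{abbasi}. The lower bound combines independent blocks \cite{besbes} with the classical device of revealing one coordinate at a time \cite{ny}.

\begin{table}[h]
\centering
\caption{Dynamic regret rates, with $W=1+W_K$. The example has $W_K\asymp1$ and $\norm{\ve_k}=K^{-1/2}$.}\label{tab}
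\begin{tabular}{llll}
\hline
Reference & Errors & Regret rate & Example\\
\hline
\cite{dixit,ajalloeian} & arbitrary & $\cO(W+E_K)$ & $K^{1/2}$\\
\cite{wang}, applied to \eqref{surr} & arbitrary & $\tilde\cO(K^{1/3}W^{2/3}+Q_K)$ & $K^{1/3}$, up to logarithms\\
\textbf{This work} & arbitrary & $\Theta(W+\sqrt{WE_K}+Q_K)$ & $K^{1/4}$\\
\textbf{This work} & zero mean, variance $\varsigma^2$ & $\Theta(W+W^{2/3}(K\varsigma)^{1/3})$ & $K^{1/6}$\\
\hline
\end{tabular}
\end{table}

\textbf{Notations:} Vectors are in boldface and $\norm{\cdot}$ is the Euclidean norm. The letter $C$ stands for a positive absolute constant that may change from line to line. The constants in $\cO(\cdot)$ may depend on the regularity parameters of the problem, but not on the horizon, the dimension, or the cumulative quantities defined below.

\section{Problem Formulation}
Let $\cX\subseteq\RR^n$ be closed and convex. The protocol is that of \cite{dixit}. In round $k=1,\dots,K$, the learner plays $\vx_k\in\cX$ and an adversary, who may see $\vx_k$, chooses $h_k=f_k+g_k$. The learner then observes the function $g_k$ and the vector
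\[
\vv_k=\nabla f_k(\vx_k)+\ve_k .
\]
With $\xs_k=\arg\min_{\cX}h_k$, the dynamic regret is
\[
\Reg_K=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=h_k(\vx_k)-h_k(\xs_k).
\]
Put $\xs_0=\vx_1$ and $w_k=\norm{\xs_{k+1}-\xs_k}$ for $0\le k<K$, and put $w_K=0$. The path length, without and with the initial distance, is
\[
W_K=\sum_{k=1}^{K-1}\EE w_k,\qquad \Wb_K=\EE w_0+W_K .
\]

Let $\cF_k$ denote the history up to and including the choice of $h_k$. Fix any splitting of the errors into $\cF_{k+1}$-measurable parts,
\[
\ve_k=\vb_k+\vxi_k,\qquad \EE[\vxi_k\mid\cF_k]=\mathbf 0 .
\]
The part $\vb_k$ is arbitrary, and the learner does not observe the splitting. Define
\[
B_K=\sum_{k=1}^K\EE\norm{\vb_k},\qquad
Q_K=\sum_{k=1}^K\EE\norm{\vb_k}^2,\qquad
\Sigma_K=\Big(K\sum_{k=1}^K\EE\norm{\vxi_k}^2\Big)^{1/2}.
\]
The choice $\vxi_k=\mathbf 0$ is always allowed, and gives $B_K=E_K:=\sum_k\EE\norm{\ve_k}$. Noise of variance $\varsigma^2$ gives $\Sigma_K=K\varsigma$.

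\section{Anchored Proximal OGD: Assumptions and Performance}
The IP-OGD update is $\vx_{k+1}=\prox^\alpha_{g_k}(\vx_k-\alpha\vv_k)$, where
\[
\prox_g^\alpha(\vy)=\arg\min_{\vp\in\cX}\ g(\vp)+\tfrac1{2\alpha}\norm{\vp-\vy}^2 .
\]
We replace the quadratic penalty by one that is stiff near an anchor and soft far from it. We work in the units fixed in Sec.~\ref{secass}, in which the smoothness constant $L\ge1$ is the condition number. Let $\epsilon=2^{-10}$ and $\Gamma=2^{22}$; these constants are not optimized. For a parameter $0<\rho\le L^{-1/2}$, define
\[
c(t)=8L+\frac{\Gamma}{\rho(\rho+t)},\qquad
\phi(\vz)=4L\norm{\vz}^2+\Gamma\Big[\frac{\norm{\vz}}\rho-\log\Big(1+\frac{\norm{\vz}}\rho\Big)\Big].
\]
Then $\nabla\phi(\vz)=c(\norm{\vz})\vz$. Let $D(\vy,\vz)=\phi(\vy)-\phi(\vz)-\ip{\nabla\phi(\vz),\vy-\vz}$.

A \emph{state} is a pair $(\vx,\va)\in\cX^2$, consisting of an iterate and an anchor. Given a continuous convex function $\ell$ on $\cX$, the \emph{anchored step} produces the state
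\begin{equation}\label{step}
\va^+=\va+\frac{\epsilon\,(\vx-\va)}{c(\norm{\vx-\va})},\qquad
\vx^+=\arg\min_{\vp\in\cX}\ \ell(\vp)+D(\vp-\va^+,\vx-\va).
\end{equation}
The new anchor lies in $\cX$ because it is a convex combination of $\va$ and $\vx$.

\begin{algorithm}[h]
\caption{Anchored proximal OGD (AP-OGD)}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\vx_1\in\cX$ and $\va_1=\vx_1$
\FOR{$k=1,\dots,K$}
\STATE \textbf{Play} $\vx_k$ and \textbf{observe} $\vv_k$ and $g_k$
\STATE \textbf{Update} $(\vx_k,\va_k)$ to $(\vx_{k+1},\va_{k+1})$ by \eqref{step} with $\ell=\ip{\vv_k,\cdot}+g_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update needs only the ordinary proximal operator. Let
\[
\vx(\alpha)=\prox_{g_k}^\alpha\big(\va_{k+1}+\alpha(\nabla\phi(\vx_k-\va_k)-\vv_k)\big),\qquad \vz(\alpha)=\vx(\alpha)-\va_{k+1}.
\]
Comparing optimality conditions shows that $\vx_{k+1}=\vx(\alpha)$ whenever $\alpha\,c(\norm{\vz(\alpha)})=1$. This scalar equation can be solved by bisection on $[1/c(0),1/(8L)]$. For an approximate root, $\vx(\alpha)$ is the exact update for a gradient perturbed by $(1/\alpha-c(\norm{\vz(\alpha)}))\vz(\alpha)$, which can be counted in $\vb_k$.

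\subsection{Assumptions}\label{secass}
\begin{itemize}
\item[\textbf{A1.}] \textbf{Lipschitz continuity:} On $\cX$, the gradient $\nabla f_k$ is $L$-Lipschitz, and $g_k$ is convex and $L_g$-Lipschitz. Moreover, $\norm{\nabla f_k(\xs_k)}+L_g\le G$.
\item[\textbf{A2.}] \textbf{Strong convexity:} Each $f_k$ is $\mu$-strongly convex on $\cX$, with $0<\mu\le L$.
\item[\textbf{A3.}] \textbf{Bounded variations:} For all $k$ we have $w_k\le\sigma$ and $\norm{\vxi_k}\le G$. Also, $Q_K<\infty$.
\end{itemize}
The set $\cX$ may be unbounded. With $\vxi_k=\mathbf 0$, these are the assumptions of \cite{dixit}, with two points made explicit. First, the proof in \cite{dixit} takes the normal cone of $\cX$ to be trivial. At an interior minimizer $\norm{\nabla f_k(\xs_k)}\le L_g$, so one can take $G=2L_g$. Second, that proof uses its subgradient bound along sample paths, which is justified when $\norm{\ve_k}\le\gamma$ almost surely. In that case $Q_K\le\gamma E_K$. A second-moment condition is needed on $\RR^n$, where IP-OGD can otherwise have infinite expected regret.

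On a bounded domain, first moments suffice for us as well. There $\norm{\nabla f_k}\le M:=G+L\operatorname{diam}\cX$. Projecting $\vv_k$ onto the ball of radius $M$ leaves an error of norm at most $\min\{\norm{\ve_k},2M\}$, so that $Q_K\le 2ME_K$.

From now on we measure distances in units of $G/\mu$, gradients in units of $G$, and losses in units of $G^2/\mu$. Thus, without loss of generality,
\[
\mu=G=1\le L .
\]

\subsection{Regret Bounds}
The analysis uses the potential of a state $(\vx,\va)$ at a point $\vu$, and the energy of a step:
\[
\Psi(\vu)=\phi(\vu-\va)+D(\vu-\va,\vx-\va),\qquad
\cE=D(\vx^+-\va^+,\vx-\va)+\tfrac\epsilon2\norm{\vx-\va}^2 .
\]
We write $\Psi^+$ for the potential of $(\vx^+,\va^+)$. We first obtain a one-round inequality for $\Psi$, and then sum it twice, once directly and once after taking square roots. Lemmas~\ref{lem1}--\ref{lem5} are proved in Appendix~\ref{appA}. The first describes a single step.

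\begin{lem}\label{lem1}
For every anchored step and every $\vu\in\cX$,
\begin{equation}\label{one}
\ell(\vx^+)-\ell(\vu)+\cE\le\Psi(\vu)-\Psi^+(\vu)+\tfrac1{64}\norm{\vx-\vu}^2 .
\end{equation}
With $\delta=\norm{\vx^+-\vx}$, we also have
\begin{equation}\label{move}
L\delta^2\le\tfrac12\cE,\qquad \delta\le\tfrac12\rho\sqrt{\cE}+\tfrac18\cE,\qquad \norm{\vx^+-\va^+}\le C\sqrt{\cE},
\end{equation}
and, whenever $\norm{\vxi}\le1$,
\begin{equation}\label{noise}
\norm{\vxi}\,\delta\le\tfrac12\rho^2\norm{\vxi}^2+\tfrac14\cE .
\end{equation}
\end{lem}

The next lemma shows that moving the target costs order $1/\rho$ per unit length. A quadratic potential with the same curvature near the anchor would cost order $1/\rho^2$.

\begin{lem}\label{lem2}
Let $r=\norm{\vx-\vu}$, $d=\norm{\vx-\va}$, and $w=\norm{\vu'-\vu}$. Then
\begin{gather}
r\le\sqrt{\Psi(\vu)},\qquad r\le(\rho+r)\sqrt{\Psi(\vu)},\qquad \sqrt{\Psi(\vu)}\le C(r+d)/\rho,\label{size}\\
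\Psi(\vu')-\Psi(\vu)\le Cw\big(\rho^{-1}+L(r+d+w)\big).\label{shift}
\end{gather}
For every $\nu>0$, the function $\sqrt{\Psi+\nu^2}$ is $(C/\rho)$-Lipschitz.
\end{lem}

Let $\Psi_k$ be the potential of $(\vx_k,\va_k)$, and let $\cE_k$ be the energy of step $k$. Define
\[
I_k=\ip{\nabla f_k(\vx_k)-\nabla f_k(\xs_k),\vx_k-\xs_k},\qquad
\chi_k(\vx)=\ip{\nabla f_k(\xs_k),\vx-\xs_k}+g_k(\vx)-g_k(\xs_k).
\]
By \textbf{A2}, $I_k\ge\norm{\vx_k-\xs_k}^2$. The function $\chi_k$ is nonnegative on $\cX$ by optimality of $\xs_k$, and is $1$-Lipschitz by \textbf{A1}. The dissipation and the noise term of round $k$ are
\[
H_k=\tfrac14I_k+\chi_k(\vx_{k+1})+\tfrac12\cE_k,\qquad
N_k=\ip{\vxi_k,\xs_k-\vx_k}+\tfrac12\rho^2\norm{\vxi_k}^2 .
\]

\begin{lem}\label{lem3}
Under \textbf{A1}--\textbf{A3}, with $r_k^+=\norm{\vx_{k+1}-\xs_k}$, the AP-OGD iterates satisfy
\begin{gather}
\Psi_{k+1}(\xs_k)+H_k\le\Psi_k(\xs_k)+N_k+\norm{\vb_k}r_k^+,\label{drift}\\
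r_k^++\norm{\vx_{k+1}-\va_{k+1}}\le C\sqrt{H_k},\label{dist}\\
\Delta_k\le5H_k+\rho\sqrt{H_k}.\label{gap}
\end{gather}
\end{lem}

The square-root term in \eqref{gap} accounts for the kink, and it carries the small factor $\rho$. The next two lemmas sum the two terms.

\begin{lem}\label{lem4}
Under \textbf{A1}--\textbf{A3},
\[
\EE\sum_{k=1}^KH_k\le C\big[(\rho^{-1}+L^2\sigma)\Wb_K+\rho^2\Sigma_K+Q_K\big].
\]
\end{lem}

\begin{lem}\label{lem5}
Under \textbf{A1}--\textbf{A3},
\[
\rho\,\EE\sum_{k=1}^K\sqrt{H_k}\le C\Big[\rho^{-1}\Wb_K+\rho B_K+\rho^2\Sigma_K+Q_K+\EE\sum_{k=1}^KH_k\Big].
\]
\end{lem}

We can now state the main result.

\begin{thm}\label{thm1}
Under \textbf{A1}--\textbf{A3} and for $0<\rho\le L^{-1/2}$, AP-OGD satisfies
\begin{equation}\label{main}
\EE[\Reg_K]\le C\big[(\rho^{-1}+L^2\sigma)\Wb_K+\rho B_K+\rho^2\Sigma_K+Q_K\big].
\end{equation}
In particular, suppose that $\Wb_K\le W$, $B_K\le B$, and $\Sigma_K\le\Sigma$, with $W>0$. Then the choice $\rho=\min\{L^{-1/2},(W/B)^{1/2},(W/\Sigma)^{1/3}\}$ gives
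\begin{equation}\label{tuned}
\EE[\Reg_K]\le C\big[(\sqrt L+L^2\sigma)W+\sqrt{WB}+W^{2/3}\Sigma^{1/3}+Q_K\big].
\end{equation}
\end{thm}
\begin{IEEEproof}
Sum \eqref{gap} and apply Lemmas~\ref{lem5} and \ref{lem4} to obtain \eqref{main}. For the stated $\rho$ we have $W/\rho\le\sqrt LW+\sqrt{WB}+W^{2/3}\Sigma^{1/3}$, $\rho B\le\sqrt{WB}$, and $\rho^2\Sigma\le W^{2/3}\Sigma^{1/3}$.
\end{IEEEproof}

In the original units, the last three terms of \eqref{tuned} are $G\sqrt{WB/\mu}$, $GW^{2/3}(\Sigma/\mu)^{1/3}$, and $Q_K/\mu$. None of them involves $L$.

For bounded errors, the untuned choice $\rho=L^{-1/2}$ with $\vxi_k=\mathbf 0$ already gives $\cO(1+W_K+E_K)$. To compare with the bound derived from \cite{wang}, note that $\Sigma_K\le K$ and $B_K\le\sqrt{KQ_K}$, so that
\[
\sqrt{WB_K}\le(K^{1/3}W^{2/3})^{3/4}Q_K^{1/4}\le K^{1/3}W^{2/3}+Q_K .
\]
For $W=\cO(K)$, the right side of \eqref{tuned} with $B=B_K$ and $\Sigma=\Sigma_K$ is therefore $\cO(K^{1/3}W^{2/3}+Q_K)$.

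\subsection{Lower Bounds}
Errors with $\norm{\vb_k}\le1$ always satisfy $B_K^2/K\le Q_K\le B_K$. The next theorem covers all budgets in this range. Both results of this subsection are proved in Appendix~\ref{appB}.

\begin{thm}\label{thm2}
Let $2\le W\le K$, $B^2/K\le Q\le B$, $0\le\Sigma\le K$, and $n\ge\lceil2K/W\rceil$. Suppose that $\cX$ contains the unit ball. For every possibly randomized learner started at $\vx_1=\mathbf 0$, there is an instance of \textbf{A1}--\textbf{A3} with $L=1$, $\sigma=2$, $\norm{\ve_k}\le1$, and
\[
\Wb_K\le W,\qquad B_K\le B,\qquad Q_K\le Q,\qquad \Sigma_K\le\Sigma,
\]
on which
\[
\EE[\Reg_K]\ge C^{-1}\big[W+\sqrt{WB}+W^{2/3}\Sigma^{1/3}+Q\big].
\]
\end{thm}

Thus, for fixed $L\ge1$ and $\sigma\ge2$, \eqref{tuned} is the minimax rate in high dimension. This rate cannot be reached by tuning the step size of IP-OGD within the range $(0,2\mu/L^2)$ of \cite{dixit}.

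\begin{prop}\label{prop1}
For every $K$ and every $\alpha\in(0,2)$, there is an instance on $\RR^2$ with $L=\sigma=\Wb_K=1$ and $\norm{\ve_k}\le2K^{-1/2}$ on which IP-OGD with step size $\alpha$ has regret at least $K^{1/3}/8$.
\end{prop}

On every instance with these parameters, AP-OGD with $\rho=K^{-1/4}$ has regret $\cO(K^{1/4})$.

\section{AP-OGD with Unknown Path Length and Errors}\label{sec4}
The best $\rho$ depends on quantities that the learner may not know. The usual remedy is to run several copies in parallel, but each copy would need a gradient at its own iterate. We instead let the copies take turns, and balance estimates of the regret that each has incurred.

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{A4.}] \textbf{Bounded domain and variance:} The set $\cX$ has diameter at most $R$, and $\EE[\norm{\vxi_k}^2\mid\cF_k]\le\varsigma^2$ for a known $\varsigma\in[0,1]$.
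\end{itemize}
One may always take $\varsigma=0$ and count the whole error in $\vb_k$. The algorithm then uses no information about the errors. In this section and in Appendix~\ref{appC}, the constants in $\cO(\cdot)$ depend only on $L$ and $R$.

\subsection{Balanced AP-OGD algorithm}
Let $K\ge2$ and $J=\lceil\log_2K\rceil$. For $0\le j\le J$, put $\rho_j=2^{-j}L^{-1/2}$. Put $\omega_0=1$ and $\omega_j=J$ for $j\ge1$, so that $\sum_j1/\omega_j=2$. For each $j$ we keep two states with parameter $\rho_j$, called the \emph{player} and the \emph{monitor}.

Monitors serve only to estimate regret. In every round, each takes an anchored step on the surrogate
\begin{equation}\label{surr}
\hat\ell_k(\vp)=\ip{\vv_k,\vp-\vx_k}+g_k(\vp)-g_k(\vx_k)+\tfrac14\norm{\vp-\vx_k}^2 .
\end{equation}
If the iterate of monitor $i$ moves from $\vp_k^i$ to $\vp_{k+1}^i$ with energy $\cE_k^i$, the monitor reports
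\[
Y_k^i=-\hat\ell_k(\vp^i_{k+1})+\tfrac18\norm{\vp^i_{k+1}-\vx_k}^2-\tfrac12\cE^i_k .
\]
Let $j_k$ be the player selected in round $k$. The score of player $j$ is
\[
U_j(k)=1+\max_{0\le i\le J}\ \max_{0\le t\le k}\Big[\sum_{\tau\le t:\ j_\tau=j}(Y^i_\tau-\rho_i^2\varsigma^2)-i\Big].
\]
It is nondecreasing in $k$, and $U_j(0)=1$. Algorithm~\ref{alg2} uses one gradient and $J+2$ anchored steps per round.

\begin{algorithm}[h]
\caption{Balanced AP-OGD}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} all players and monitors at $(\vx_1,\vx_1)$
\FOR{$k=1,\dots,K$}
\STATE \textbf{Select} $j_k\in\arg\min_j\omega_jU_j(k-1)$
\STATE \textbf{Play} the iterate $\vx_k$ of player $j_k$ and \textbf{observe} $\vv_k$ and $g_k$
\STATE \textbf{Update} player $j_k$ only, by \eqref{step} with $\ell=\ip{\vv_k,\cdot}+g_k$
\STATE \textbf{Update} every monitor by \eqref{step} with $\ell=\hat\ell_k$, and compute the scores
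\ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma, proved in Appendix~\ref{appC}, relates the reports and scores to the true regret.

\begin{lem}\label{lem6}
Under \textbf{A1}--\textbf{A4}, let $T_i=(1+W_K)/\rho_i+\rho_iB_K+\rho_i^2K\varsigma+Q_K$. For all $i$ and $k$,
\[
\EE[\Reg_K]\le\EE\sum_{t=1}^KY_t^i+\cO(T_i),\qquad
Y_k^i\le\cO(1)+8\norm{\vb_k}^2,\qquad
\EE U_i(K)=\cO(T_i).
\]
\end{lem}

\begin{thm}\label{thm3}
Under \textbf{A1}--\textbf{A4}, with $W=1+W_K$, Algorithm~\ref{alg2} satisfies
\[
\EE[\Reg_K]=\cO\Big(\big[W+\sqrt{WB_K}+W^{2/3}(K\varsigma)^{1/3}+Q_K\big]\log K\Big).
\]
It also satisfies $\EE[\Reg_K]=\cO(W+B_K+K\varsigma+Q_K)$.
\end{thm}
\begin{IEEEproof}
Fix $i$. For each player $j$ that is ever selected, let $t_j$ be its last round. The selection rule gives
\[
1\le U_j(t_j-1)\le\omega_iU_i(K)/\omega_j .
\]
By the definition of $U_j$ and the second claim of Lemma~\ref{lem6},
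\begin{align*}
\sum_{k:\,j_k=j}(Y_k^i-\rho_i^2\varsigma^2)&\le U_j(t_j-1)+i+\cO(1)+8\norm{\vb_{t_j}}^2\\
&\le\cO\big(\omega_iU_i(K)/\omega_j\big)+i+8\norm{\vb_{t_j}}^2 .
\end{align*}
Sum over the selected players, using $\sum_j1/\omega_j=2$, $i(J+1)\le2\omega_i/\rho_i$, and $\varsigma^2\le\varsigma$. The other two claims of Lemma~\ref{lem6} then give $\EE[\Reg_K]=\cO(\omega_iT_i)$. The case $i=0$ is the second bound.

For the first bound, let $\rho^\star=\min\{L^{-1/2},(W/B_K)^{1/2},(W/(K\varsigma))^{1/3}\}$. If $\rho^\star\ge\rho_J$, choose $i$ with $\rho_i\in[\rho^\star/2,\rho^\star]$. Otherwise the minimum is attained by the second entry, and $\rho_J\le1/K$ gives $B_K>K^2W$. The bound then follows from $\Delta_k\le LR^2+R$.
\end{IEEEproof}

With $\varsigma=0$ and bounded errors, Algorithm~\ref{alg2} thus keeps the guarantee $\cO(1+W_K+E_K)$ of \cite{dixit}. At the same time it is within a factor $\log K$ of the minimax rate, without knowing $W_K$, $E_K$, or $Q_K$.

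\section{Conclusion}
For strongly convex composite losses with one inexact gradient per round, the dimension-free minimax dynamic regret has order $W+\sqrt{WB}+W^{2/3}\Sigma^{1/3}+Q$. An anchored proximal method attains it. The lower bound uses high dimension and time-varying regularizers, so better rates may be possible in fixed dimension or for a fixed regularizer. We also leave open whether the factor $\log K$ and the knowledge of $\varsigma$ in Theorem~\ref{thm3} can be removed.

\appendices
\section{Proofs of Lemmas \ref{lem1}--\ref{lem5}}\label{appA}
\subsection{Preliminaries}
The function $\phi$ is twice continuously differentiable. Its Hessian at $\vz$ has eigenvalue $8L+\Gamma/(\rho+\norm{\vz})^2$ in the radial direction, and the eigenvalue $c(\norm{\vz})$, which is at least as large, in the other directions. Hence, if $\norm{\vy},\norm{\vz}\le t$,
\begin{equation}\label{breg}
\Big(4L+\frac{\Gamma}{2(\rho+t)^2}\Big)\norm{\vy-\vz}^2\le D(\vy,\vz)\le\frac{c(0)}2\norm{\vy-\vz}^2 .
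\end{equation}
This applies in particular to $\phi(\vy)=D(\vy,\mathbf 0)$. Since $L\le\rho^{-2}$, we have $c(0)\le C/\rho^2$. Next,
\[
\big|c(\norm{\vz})-c(\norm{\vy})\big|\,\norm{\vy}
\le\frac{\Gamma\norm{\vz-\vy}\,\norm{\vy}}{\rho(\rho+\norm{\vz})(\rho+\norm{\vy})}\le c(\norm{\vz})\norm{\vz-\vy},
\]
and therefore
\begin{equation}\label{lip}
\norm{\nabla\phi(\vz)-\nabla\phi(\vy)}\le2c(\norm{\vz})\norm{\vz-\vy}.
\end{equation}

We also use a standard form of co-coercivity. If $f$ is convex and $L$-smooth on $\cX$, and $\vx,\vu,\vp\in\cX$, then
\begin{equation}\label{coco}
\ip{\nabla f(\vx)-\nabla f(\vu),\vp-\vx}^2\le L\ip{\nabla f(\vx)-\nabla f(\vu),\vx-\vu}\norm{\vp-\vx}^2 .
\end{equation}
For twice continuously differentiable $f$, this is the Cauchy--Schwarz inequality for the Hessian averaged over the segment $[\vu,\vx]$. The general case follows by mollifying $f$ in the relative interior of $\cX$ and using continuity of $\nabla f$.

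\subsection{Proofs}
\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
Write $\vz=\vx-\va$, $\vz^+=\vx^+-\va^+$, $d=\norm{\vz}$, $r=\norm{\vx-\vu}$, and $\beta=\epsilon/c(d)$. Put $\vy=\vu-\va$ and $\vy'=\vu-\va^+=\vy-\beta\vz$. The function $P=\phi+D(\cdot,\vz)$ is convex, with gradient $2\nabla\phi(\cdot)-\nabla\phi(\vz)$, and $P(\vy)=\Psi(\vu)$. By convexity, \eqref{lip}, and $\norm{\vz-\vy'}\le r+\beta d$,
\begin{align*}
P(\vy')-P(\vy)&\le-\beta\ip{2\nabla\phi(\vy')-\nabla\phi(\vz),\vz}\\
&=-\epsilon d^2+2\beta\ip{\nabla\phi(\vz)-\nabla\phi(\vy'),\vz}\\
&\le-\epsilon d^2+4\epsilon d(r+\beta d)\le-\tfrac\epsilon2d^2+16\epsilon r^2 .
\end{align*}
The last step uses $4\beta\le1/4$ and $4dr\le d^2/4+16r^2$. Optimality of $\vx^+$ and the three-point identity give
\[
\ell(\vx^+)-\ell(\vu)\le\ip{\nabla\phi(\vz^+)-\nabla\phi(\vz),\vy'-\vz^+}
=D(\vy',\vz)-D(\vy',\vz^+)-D(\vz^+,\vz).
\]
The right side equals $P(\vy')-\Psi^+(\vu)-D(\vz^+,\vz)$. Adding the two inequalities proves \eqref{one}, since $16\epsilon=1/64$.

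Let $s=\norm{\vz^+-\vz}$, so that $\delta\le s+\beta d$. By \eqref{breg}, $4Ls^2\le D(\vz^+,\vz)$. Also $L\beta^2\le\epsilon/8$. Hence $L\delta^2\le2Ls^2+2L\beta^2d^2\le\cE/2$. Since $d\le32\sqrt{2\cE}$ and $s\le\sqrt{2\cE}$, we have $\norm{\vz^+}\le d+s\le33\sqrt{2\cE}$.

Applying \eqref{breg} with $t=d+s$ gives $s\le(\rho+d+s)\sqrt{2\cE/\Gamma}$. The same bound holds for $\beta d$, because $\beta d\le(\rho+d)\epsilon d/\Gamma$ and $\epsilon d\le\sqrt{2\cE}$. Thus
\[
\delta\le2^{-10}\big(\rho\sqrt{2\cE}+66\cE\big)\le\tfrac12\rho\sqrt{\cE}+\tfrac18\cE,
\]
which completes \eqref{move}. Finally, \eqref{noise} follows from $\frac12\rho\norm{\vxi}\sqrt{\cE}\le\frac12\rho^2\norm{\vxi}^2+\frac18\cE$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem2}]
Let $\vy=\vu-\va$ and $\vz=\vx-\va$, so that $\norm{\vy-\vz}=r$ and $\norm{\vy}\le r+d$. The first and third bounds in \eqref{size} follow directly from \eqref{breg}. For the second, we distinguish two cases. If $\norm{\vy}\ge r$, then
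\[
\phi(\vy)\ge\frac{\Gamma\norm{\vy}^2}{2(\rho+\norm{\vy})^2}\ge\frac{r^2}{(\rho+r)^2}.
\]
Otherwise $\norm{\vy},\norm{\vz}\le2r$, and $D(\vy,\vz)\ge\Gamma r^2/(2(\rho+2r)^2)\ge r^2/(\rho+r)^2$.

The function $\Psi$ is convex, with $\nabla\Psi(\vu')=2\nabla\phi(\vu'-\va)-\nabla\phi(\vz)$. So $\Psi(\vu')-\Psi(\vu)\le w\norm{\nabla\Psi(\vu')}$, and \eqref{shift} follows from $\norm{\nabla\phi(\vp)}\le\Gamma/\rho+8L\norm{\vp}$.

Finally, $\Psi$ is nonnegative and $2c(0)$-smooth on $\RR^n$, so $\norm{\nabla\Psi}^2\le4c(0)\Psi$. The gradient of $\sqrt{\Psi+\nu^2}$ therefore has norm at most $\sqrt{c(0)}\le C/\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem3}]
Drop the index $k$, and write $\vu=\xs_k$, $\vx^+=\vx_{k+1}$, and $\delta=\norm{\vx^+-\vx}$. For $\ell=\ip{\vv,\cdot}+g$,
\[
\ell(\vx^+)-\ell(\vu)=\ip{\nabla f(\vx)-\nabla f(\vu),\vx^+-\vu}+\chi(\vx^+)+\ip{\ve,\vx^+-\vu}.
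\]
By \eqref{coco} and \eqref{move}, the first term is at least
\[
I-\sqrt{LI}\,\delta\ge\tfrac12I-\tfrac12L\delta^2\ge\tfrac12I-\tfrac14\cE .
\]
By \eqref{noise}, the last term is at least $-\norm{\vb}r^+-N-\cE/4$. Substituting into \eqref{one} and using $\norm{\vx-\vu}^2\le I$ gives \eqref{drift}.

Inequality \eqref{dist} follows from $r^+\le\sqrt I+\delta$ and \eqref{move}, since $I\le4H$ and $\cE\le2H$. Convexity of $f$ and the Lipschitz property of $\chi$ give
\[
\Delta\le I+\chi(\vx)\le I+\chi(\vx^+)+\delta\le4H+\tfrac12\rho\sqrt{2H}+\tfrac14H,
\]
which proves \eqref{gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem4}]
Set $\xs_{K+1}=\xs_K$. By \eqref{dist} and Young's inequality, $\norm{\vb_k}r_k^+\le H_k/4+C\norm{\vb_k}^2$. By \eqref{shift} and \eqref{dist},
\[
\Psi_{k+1}(\xs_{k+1})-\Psi_{k+1}(\xs_k)\le Cw_k/\rho+\tfrac14H_k+CL^2w_k^2 .
\]
Combining these with \eqref{drift} and $w_k\le\sigma$, we obtain
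\[
\Psi_{k+1}(\xs_{k+1})+\tfrac12H_k\le\Psi_k(\xs_k)+N_k+C\norm{\vb_k}^2+C(\rho^{-1}+L^2\sigma)w_k .
\]
Since $\Psi_1(\vx_1)=0$, \eqref{shift} gives $\Psi_1(\xs_1)\le C(\rho^{-1}+L\sigma)w_0$. As $|N_k|\le\sqrt{\Psi_k(\xs_k)}+1$, all terms are integrable by induction. Moreover,
\[
\sum_k\EE N_k=\frac{\rho^2\Sigma_K^2}{2K}\le\frac{\rho^2\Sigma_K}2 .
\]
Summing over $k$ and taking expectations proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem5}]
Fix $\nu>0$ and define
\begin{gather*}
S_k=\sqrt{\Psi_k(\xs_k)+\nu^2},\qquad S_k^+=\sqrt{\Psi_{k+1}(\xs_k)+\nu^2},\qquad Z_k=\sqrt{(S_k^+)^2+H_k},\\
A_k=S_k+\frac{N_k}{2S_k},\qquad q_k=\norm{\vb_k}(\rho+r_k^+).
\end{gather*}
We first check that $A_k\ge0$. With $\psi=\Psi_k(\xs_k)$, the first two bounds in \eqref{size} give $\norm{\vx_k-\xs_k}\le\rho\sqrt\psi+\psi$. Since $\norm{\vxi_k}\le1$,
\[
\norm{\vxi_k}\,\norm{\vx_k-\xs_k}\le\tfrac12\rho^2\norm{\vxi_k}^2+\tfrac32\psi .
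\]
Thus $N_k\ge-2S_k^2$, as required.

By \eqref{size}, $\norm{\vb_k}r_k^+\le q_kZ_k$. Also $S_k^2+N_k\le A_k^2$. Hence \eqref{drift} gives $Z_k^2\le A_k^2+q_kZ_k$, which implies $Z_k\le A_k+q_k$. Consequently,
\[
\frac{H_k}{2Z_k}\le Z_k-S_k^+\le S_k-S_k^++\frac{N_k}{2S_k}+q_k .
\]
By \eqref{size} and \eqref{dist}, $Z_k\le\nu+C\sqrt{H_k}/\rho$. If $\sqrt{H_k}\ge\rho\nu$, it follows that $\rho\sqrt{H_k}\le CH_k/Z_k$. Otherwise $\rho\sqrt{H_k}\le\rho^2\nu$. In both cases,
\begin{equation}\label{root}
\rho\sqrt{H_k}\le\rho^2\nu+C\Big(S_k-S_k^++\frac{N_k}{2S_k}+q_k\Big),
\end{equation}
with the same constant for all $k$.

We sum the terms in parentheses separately. The Lipschitz property in Lemma~\ref{lem2} gives $S_1\le\nu+Cw_0/\rho$ and $S_{k+1}\le S_k^++Cw_k/\rho$. Since $S_K^+\ge\nu$,
\[
\EE\sum_k(S_k-S_k^+)\le C\Wb_K/\rho .
\]
Since $S_k$ is $\cF_k$-measurable and $S_k\ge\nu$,
\[
\EE\sum_k\frac{N_k}{2S_k}\le\frac{\rho^2\Sigma_K^2}{4K\nu}.
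\]
By \eqref{dist}, $\EE\sum_kq_k\le\rho B_K+CQ_K+C\,\EE\sum_kH_k$. Now sum \eqref{root} and take $\nu=\Sigma_K/K$, or let $\nu\downarrow0$ if $\Sigma_K=0$.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm2} and Proposition \ref{prop1}}\label{appB}
\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
It suffices to force each of the four terms with a separate random instance. The hypotheses imply $B\le K$.

The first three instances share a construction, with an integer $m\le\lceil2K/W\rceil\le\min\{n,K\}$ and a radius $t\le1$. Form $M=\lfloor K/m\rfloor\ge K/(2m)$ consecutive blocks of $m$ rounds. For each block, draw a fresh vector $\vu$ whose first $m$ coordinates are independent and uniform on $\{\pm t/\sqrt m\}$, and whose other coordinates vanish. In the $i$th round of the block, use
\[
f_k(\vx)=\tfrac12\norm{\vx-\vu}^2,\qquad g_k(\vx)=|x_i-u_i| .
\]
After the last block, keep $\vu$ fixed and use $g_k=0$ and exact gradients. Then $\xs_k=\vu$, $\nabla f_k(\xs_k)=\mathbf 0$, $w_k\le2$, and $\Wb_K\le2Kt/m$. If the sign of $u_i$ is still uniform given the learner's observations, the conditional expected regret of the round is at least $t/\sqrt m$. Error parts not specified below are zero.

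\emph{The term $W$.} Take $m=1$ and $t=W/(2K)$. The expected regret is at least $W/2$. This also covers the second term if $B<W$, the third if $\Sigma<W$, and the fourth if $Q<1$.

\emph{The term $\sqrt{WB}$, for $B\ge W$.} Take $m=\lceil2B/W\rceil\le3B/W$ and $t=B/K$, and set $\vb_k=\vu$ within the blocks. Then $\Wb_K\le W$, $B_K\le B$, and $Q_K\le B^2/K\le Q$. The observed gradient is $\vx_k$, so $u_i$ is hidden until the $i$th round has been played. The expected regret is at least
\[
Mt\sqrt m\ge\frac{B}{2\sqrt m}\ge\sqrt{WB/12}.
\]

\emph{The term $W^{2/3}\Sigma^{1/3}$, for $\Sigma\ge W$.} Take $m=\lceil(2\Sigma/W)^{2/3}\rceil$ and $t=\Sigma/(K\sqrt m)$, so that $\Wb_K\le2\Sigma/m^{3/2}\le W$. In each round of a block, draw an independent uniform index $j\in\{1,\dots,m\}$ and set $\vxi_k=\vu-mu_j\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th basis vector. This noise has conditional mean zero, and $\norm{\vxi_k}^2=(m-1)t^2\le(\Sigma/K)^2$. Hence $\Sigma_K\le\Sigma$.

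The observed gradient $\vx_k-mu_j\mathbf 1_j$ reveals only the coordinate $u_j$. So $u_i$ is hidden before the $i$th round with probability $(1-1/m)^{i-1}\ge1/3$. Since $m\le2(2\Sigma/W)^{2/3}$, the expected regret is at least
\[
\frac{Mt\sqrt m}3\ge\frac{\Sigma}{6m}\ge C^{-1}W^{2/3}\Sigma^{1/3}.
\]

\emph{The term $Q$, for $Q\ge1$.} Draw $\vu=\pm\mathbf 1_1$ once, and use $f_k(\vx)=\frac12\norm{\vx-\vu}^2$ and $g_k=0$ throughout. Set $\vb_k=\vu$ in the first $\lfloor Q\rfloor\le K$ rounds. Then $\Wb_K=1$ and $B_K=Q_K=\lfloor Q\rfloor$. The sign is hidden during these rounds, so the expected regret is at least $\lfloor Q\rfloor/2\ge Q/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop1}]
Let $f_k(\vx)=\frac12\norm{\vx}^2$ and $\norm{\vx_1}=1$. In both cases below, $\xs_k=\mathbf 0$.

If $\alpha\le K^{-1/3}/2$, take $g_k=0$ and $\ve_k=\mathbf 0$. Then $\norm{\vx_k}=(1-\alpha)^{k-1}\ge1/2$ for $k\le\lceil K^{1/3}\rceil$, and the regret is at least $K^{1/3}/8$.

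Otherwise let $\tau=K^{-1/2}$. We maintain $\norm{\vx_k}\ge\tau$ by induction. Choose $\ve_k$ parallel to $\vx_k$, with norm $2\tau$, and with its sign such that $\vy_k=(1-\alpha)\vx_k-\alpha\ve_k$ satisfies
\[
\norm{\vy_k}=|1-\alpha|\,\norm{\vx_k}+2\alpha\tau\ge(1+\alpha)\tau .
\]
Let $g_k$ be the distance to a line through the origin that makes an angle $\theta$ with $\vx_k$, where $\cos\theta=1/(1+\alpha)$. The proximal map preserves the component of $\vy_k$ along this line, so $\norm{\vx_{k+1}}\ge\tau$. Every round costs at least
\[
g_k(\vx_k)\ge\tau\sin\theta=\tau\frac{\sqrt{\alpha(2+\alpha)}}{1+\alpha}\ge\tfrac23\tau\sqrt\alpha .
\]
The regret is therefore at least $\frac23\sqrt{K\alpha}\ge K^{1/3}/8$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem6}}\label{appC}
All iterates and anchors lie in $\cX$. For a state with parameter $\rho_i$, \eqref{shift} therefore gives
\begin{equation}\label{bshift}
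\Psi(\vu')-\Psi(\vu)\le\cO(\norm{\vu'-\vu}/\rho_i),\qquad\vu,\vu'\in\cX .
\end{equation}
Also, $\Wb_K\le R+W_K$, $\Sigma_K\le K\varsigma$, and $\Delta_k\le I_k+\chi_k(\vx_k)\le LR^2+R$.

Fix a round $k$ and a monitor $i$, and drop these indices. Write $\vx=\vx_k$, $\vu=\xs_k$, $\vp=\vp_k^i$, and $\vp^+=\vp^i_{k+1}$. Put $r=\norm{\vx-\vu}$, $t=\norm{\vp^+-\vx}$, and $\delta=\norm{\vp^+-\vp}$. The symbols $\Psi$, $\Psi^+$, and $\cE$ refer to the monitor.

\emph{First claim.} Strong convexity of $f$ gives
\[
\Delta\le-\hat\ell(\vu)+\ip{\ve,\vu-\vx}-\tfrac14r^2 .
\]
Bound $-\hat\ell(\vu)$ by \eqref{one}, and use $\norm{\vp-\vu}^2\le3(\delta^2+t^2+r^2)$ and $\delta^2\le\cE/2$. This yields
\begin{align*}
\Delta&\le Y+\Psi(\vu)-\Psi^+(\vu)+\ip{\ve,\vu-\vx}-\tfrac18r^2\\
&\le Y+\Psi(\vu)-\Psi^+(\vu)+\ip{\vxi,\vu-\vx}+2\norm{\vb}^2 .
\end{align*}
Sum over $k$, use \eqref{bshift} and the fact that the initial potential vanishes at $\vx_1$, and take expectations.

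\emph{Second claim.} Let $\lambda=1/(8L)$. By smoothness of $f$ and convexity of $g$,
\[
-\Delta\le h(\vx+\lambda(\vp^+-\vx))-h(\vx)\le\lambda\big[\ip{\nabla f(\vx),\vp^+-\vx}+g(\vp^+)-g(\vx)+\tfrac1{16}t^2\big].
\]
Substituting into the definition of $Y$ gives
\begin{equation}\label{Yup}
Y\le8L\Delta+\ip{\ve,\vx-\vp^+}-\tfrac1{16}t^2-\tfrac12\cE .
\end{equation}
In particular, $Y\le8L\Delta+4\norm{\ve}^2\le\cO(1)+8\norm{\vb}^2$.

\emph{Third claim.} We use three estimates in \eqref{Yup}, the second of which follows from \eqref{noise}:
\begin{gather*}
\ip{\vb,\vx-\vp^+}\le\tfrac1{32}t^2+8\norm{\vb}^2,\qquad
\ip{\vxi,\vp-\vp^+}\le\tfrac12\rho_i^2\norm{\vxi}^2+\tfrac14\cE,\\
\norm{\vx-\vp}^2\le2t^2+2\delta^2\le2t^2+\cE .
\end{gather*}
They give $Y_k^i-\rho_i^2\varsigma^2\le8L\Delta_k+8\norm{\vb_k}^2+X_k^i$, where $X_k^i=X'+X''$ and
\[
X'=\ip{\vxi,\vx-\vp}-\tfrac1{64}\norm{\vx-\vp}^2,\qquad X''=\tfrac12\rho_i^2\norm{\vxi}^2-\rho_i^2\varsigma^2 .
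\]
Hoeffding's lemma gives $\EE[\exp(X'/32)\mid\cF_k]\le1$. The inequality $\exp(y)\le1+2y$ on $[0,1]$, together with \textbf{A4}, gives $\EE[\exp(X''/32)\mid\cF_k]\le1$. By Cauchy--Schwarz, $\EE[\exp(X_k^i/64)\mid\cF_k]\le1$.

Fix a player $j$. Since $j_k$ is $\cF_k$-measurable, the maximal inequality for nonnegative supermartingales shows that, for $y>0$,
\[
\Pr\Big(\max_{0\le k\le K}\sum_{\tau\le k:\,j_\tau=j}X_\tau^i\ge y+i\Big)\le\exp\big(-(y+i)/64\big).
\]
Sum over $i$ and integrate over $y$. Since $\Delta_k\ge0$, we obtain
\begin{equation}\label{score}
\EE U_j(K)\le C+8Q_K+8L\,\EE\sum_{k:\,j_k=j}\Delta_k .
\end{equation}

It remains to bound the regret of player $j$ on its own rounds. On these rounds, Lemma~\ref{lem3} applies with parameter $\rho_j$. On the other rounds its state is unchanged, and we replace $H_k$, $N_k$, and $\vb_k$ by zero, so that \eqref{drift} and \eqref{root} hold trivially. The selection is $\cF_k$-measurable, so the linear noise terms still have mean zero.

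Summing \eqref{drift} as in Lemma~\ref{lem4}, with \eqref{bshift} accounting for the motion of the minimizer in every round, gives $\EE\sum_kH_k=\cO(T_j)$. Summing \eqref{root} as in Lemma~\ref{lem5} gives $\rho_j\EE\sum_k\sqrt{H_k}=\cO(T_j)$. By \eqref{gap}, the last sum in \eqref{score} has expectation $\cO(T_j)$. Since $T_j\ge1$, the claim follows. \hfill$\blacksquare$

\end{document}
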